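# Sharp Constants for Lipschitz Stability in Discretized Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under smoothness, coercivity and isolatedness conditions, the Euler discretization of a control constrained nonlinear optimal control problem is known to have a local solution that is Lipschitz in a parameter, uniformly in the mesh. We find the exact worst-case order of the constants in this result as the coercivity constant $\alpha$ tends to zero, for unit horizon and fixed, sufficiently large bounds on the data. With two or more controls, the maximum-norm Lipschitz and error constants are of order $\alpha^{-2}$, the admissible perturbations are of order $\alpha^3$, and the required number of grid points is of order $\alpha^{-3}$. With one control, each of these improves by exactly the factor $\sqrt{\ln(1/\alpha)}$. The positive results hold for closed convex control sets. The matching examples are local minimizers of unconstrained polynomial problems, whose discretizations have no local minimizer on a whole range of meshes up to the order of the threshold. We also find the worst-case order of the convergence radius of the Newton/SQP method.

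**Key Words.** optimal control, Euler scheme, Lipschitz stability, coercivity, lower bounds, Newton/SQP method.

**MSC 2020:** 49K40, 49M15, 49M25.

## 1 Introduction

The subject of this paper is the parametric optimal control problem

$$\text{minimize}\quad J(p,x,u)=\int_0^T\varphi(p,x(t),u(t))\,dt \tag{1}$$

subject to

$$\dot x(t)=g(p,x(t),u(t)),\quad u(t)\in U\quad\text{for a.e. }t\in[0,T],\qquad x(0)=0. \tag{2}$$

Here $x(t)\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is closed, convex and not a singleton, and $p$ is a vector parameter. Local optimality refers to the $L^\infty$ norm of the control.

Let $(x^*,u^*)$ be a local minimizer for $p=\bar p$, and let $H=\varphi+q^Tg$. Let $q^*$ solve $\dot q=-\nabla_xH$, $q(T)=0$, along this minimizer. With $v^*=(x^*,u^*,q^*)$ and the normal cone mapping $N_U$, we have

$$\nu(t):=-\nabla_uH(\bar p,v^*(t))\in N_U(u^*(t)). \tag{3}$$

Denote by $A,B,Q,S,R$ the matrices $\nabla_xg,\nabla_ug,\nabla_{xx}H,\nabla_{xu}H,\nabla_{uu}H$ along $v^*$. We use the three conditions of Dontchev, Kolmanovsky, Krastanov, Nicotra and Veliov [4], with names given to the constants.

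– SMOOTHNESS: *$\|x^*\|_\infty,\|u^*\|_\infty\le M$, and $\varphi,g$ are twice continuously differentiable in $(x,u)$. For $|p-\bar p|\le1$ and $|x|,|u|\le M+1$, these functions and their first and second derivatives in $(x,u)$ are bounded by $L$ and are $L$-Lipschitz in $(p,x,u)$.*

– COERCIVITY: *for some $\alpha\in(0,1/e]$,*

$$\int_0^T\big(y^TQy+2y^TSw+w^TRw\big)\,dt\ge\alpha\int_0^T|w|^2dt \tag{4}$$

*whenever $w\in L^2$, $w(t)\in U-U$ a.e., $\dot y=Ay+Bw$ and $y(0)=0$.*

As in [4], $u^*$ stands for a representative such that (3) and the following consequence of (4) hold for every $t$:

$$w^TR(t)w\ge\alpha|w|^2\qquad\text{for all }w\in U-U. \tag{5}$$

– ISOLATEDNESS: *some neighborhood of the graph of $u^*$ in $[0,T]\times\mathbb R^m$ contains no other pair $(t,u)$ with $\nabla_uH(\bar p,x^*(t),u,q^*(t))+N_U(u)\ni0$.*

Condition (4) comes from Hager [8], and isolatedness from [1]. The three conditions imply that $u^*$ is Lipschitz continuous [5]; see also [4, Section 1].

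Let $h=T/N$ and $t_i=ih$. The Euler discretization of (1)–(2) is

$$\text{minimize }\ J_N=\sum_{i=0}^{N-1}h\varphi(p,x_i,u_i)\quad\text{subject to}\quad x_{i+1}=x_i+hg(p,x_i,u_i),\ \ u_i\in U,\ \ x_0=0. \tag{6}$$

Write $v=(x_1,\dots,x_N;\,u_0,\dots,u_{N-1};\,q_0,\dots,q_{N-1})$ and $v_i=(x_i,u_i,q_i)$. Define $E=(E^1,E^2,E^3)$ by

$$E^1_i=g(p,x_i,u_i)-\frac{x_{i+1}-x_i}{h},\qquad E^2_i=\nabla_xH(p,v_i)+\frac{q_i-q_{i-1}}h,\qquad E^3_i=\nabla_uH(p,v_i),$$

where $0\le i\le N-1$, except that $i\ge1$ in $E^2$. The optimality system of (6) reads

$$E(p,v)+\mathcal N(v)\ni0,\quad q_{N-1}=0,\qquad\text{where }\ \mathcal N(v)=\{0\}\times\{0\}\times\prod_iN_U(u_i). \tag{7}$$

Let $\mathcal S^N(p)$ be its solution set, and let $v^{*N}$ consist of the grid values of $v^*$. The closed balls $\mathbb B_a(v)$ are taken in the maximum norm. The following is known.

**Theorem 1.1** (Dontchev and Hager [2]; [4, (18) and Theorem 1.2]). *Under the three conditions there exist an integer $\bar N$ and positive numbers $a,b,\lambda,\bar c$ with the following properties for all $N>\bar N$. There is $\bar v^N\in\mathcal S^N(\bar p)$ with $\|\bar v^N-v^{*N}\|_\infty\le\bar ch$. The mapping*

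$$\mathbb B_b(\bar p)\ni p\mapsto\mathcal S^N(p)\cap\mathbb B_a(\bar v^N)$$

*is single-valued and $\lambda$-Lipschitz, and its values give strict local minimizers of (6).*

A central point of [4] is that $a,b,\lambda$ are determined by bounds on the data and by $\alpha$. We ask how good the dependence on $\alpha$ can be. Put

$$\kappa=\begin{cases}\big(\ln(1/\alpha)\big)^{-1/2}&\text{if }m=1,\\ 1&\text{if }m\ge2,\end{cases}\qquad\qquad\Lambda=\frac{\kappa}{\alpha^2}.$$

Note that $\sqrt\alpha\le\kappa\le1$, and hence $\Lambda\ge1/\alpha$. Our two main results are the following.

**Theorem 1.2.** *Under the three conditions there exist positive constants $c_0,c_1,C_1$, depending only on $T,M,L$, such that Theorem 1.1 holds with*

$$\bar N=\Big\lceil\frac{T\Lambda}{c_1\alpha}\Big\rceil,\qquad a=c_0\alpha,\qquad b=\frac{c_1\alpha}\Lambda,\qquad\lambda=\bar c=C_1\Lambda .$$

**Theorem 1.3.** *For every $m\ge1$ there exist positive constants $M,L,\alpha_0,c_2$ with the following property. For each $\alpha\in(0,\alpha_0]$ there is a problem (1)–(2), with $T=1$, $n=3$, $U=\mathbb R^m$, scalar $p$, $\bar p=0$ and polynomial data of degree at most four, which has a strict local minimizer satisfying the three conditions, and for which the following holds.*

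*(i) If $h\le c_2\alpha^2$ and $p\ge0$, then every local minimizer of (6) satisfies*

$$c_2\Lambda(h+p)\le|u_0-u^*(0)|\le3\alpha. \tag{8}$$

*In particular, for such $h$ and $p$, problem (6) has no local minimizer when $c_2\Lambda(h+p)>3\alpha$.*

*(ii) Any constants for which Theorem 1.1 holds for this problem satisfy*

$$\bar N\ge\frac{c_2\Lambda}{4\alpha},\qquad a\le3\alpha,\qquad b\le\frac{3\alpha}{c_2\Lambda},\qquad\lambda\ge c_2\Lambda,\qquad\bar c\ge c_2\Lambda .$$

Theorem 1.2 is proved in Section 3, using a linear estimate from Section 2. Theorem 1.3 is proved in Section 4. Section 5 gives the corresponding two-sided result for the Newton/SQP method, whose mesh-independent convergence was established in [3, 4].

The orders in $\alpha$ are not worked out in [4], but they can be traced. The proof there gives the Lipschitz constant $O(\alpha^{-2})$ for the linearized system. The contraction argument [4, (21)], which follows Robinson [11], then allows a radius of order $\alpha^2$ and perturbations of order $\alpha^4$. Treating the consistency error $O(h/\alpha)$ as such a perturbation completes the middle column below.

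| Quantity | By the method of [2, 4] | Exact worst-case order |
|---|---|---|
| Lipschitz constant $\lambda$ | $\alpha^{-2}$ | $\kappa\,\alpha^{-2}$ |
| Error constant $\bar c$ | $\alpha^{-3}$ | $\kappa\,\alpha^{-2}$ |
| Uniqueness radius $a$ | $\alpha^2$ | $\alpha$ |
| Parameter radius $b$ | $\alpha^4$ | $\alpha^3/\kappa$ |
| Mesh threshold $\bar N$ | $\alpha^{-5}$ | $\kappa\,\alpha^{-3}$ |
| Newton/SQP radius | $\alpha^2$ | $\alpha^{3/2}/\sqrt\kappa$ |

The logarithm has a simple origin. For one control, $|\dot u^*|\le C/R$, so $R^2$ is Lipschitz in time uniformly in $\alpha$. Hence $\int R^{-2}dt$ is at least logarithmically large near any point where $R\approx\alpha$, and this limits the concentration of variations of small energy. With two controls, one of them can move quickly and change the curvature of $H$ in the other, which removes the restriction.

Several papers give explicit sufficient estimates of related kinds. The dependence of the Lipschitz constant of $u^*$ on the data is identified in [5]. Feng and Zhang [7] estimate the convergence radius of Newton's method for unconstrained continuous-time problems. Zheng and Mei [13] give a posteriori constants for collocation. Error estimates that are robust in a Tikhonov parameter are known for convex linear-quadratic problems [12]. We know of no earlier matching lower bounds for Theorem 1.1, and of no earlier appearance of the distinction between $m=1$ and $m\ge2$ in this setting.

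Our sharpness statements concern the full class of local minimizers covered by Theorem 1.1. We do not claim sharpness within subclasses, such as convex problems or global minimizers, and we do not study the dependence on $T$.

Throughout, $c$ and $C$ are positive constants that may change from line to line and depend only on $T,M,L$. Sequences are identified with step functions on the cells $I_i=[t_i,t_{i+1}]$, which defines their norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. The norm of a triple is the largest of the three norms. We also use the mixed norm

$$\|v\|_*=\|v\|_\infty+\alpha\Lambda\|v\|_2,\qquad\text{for which}\qquad\|v\|_\infty\le\|v\|_*\le C\alpha\Lambda\|v\|_\infty. \tag{9}$$

Working with two norms is classical, see [10]. The particular weight in (9) is what produces the sharp orders.

## 2 The linearized optimality system revisited

Let $V$ be the linear span of $U-U$. Being convex and symmetric, $U-U$ is a neighborhood of zero in $V$. By homogeneity and density, (4) and (5) therefore hold with $V$ in place of $U-U$. Set

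$$\rho(t)=\min\{w^TR(t)w:\ w\in V,\ |w|=1\},\qquad\text{so that}\quad\alpha\le\rho(t)\le C.$$

The functions $x^*$ and $q^*$ are bounded by $C$ and are $C$-Lipschitz. Let $\Delta u=u^*(t')-u^*(t)$. Monotonicity of $N_U$ and Taylor's formula give

$$0\le(\nu(t')-\nu(t))^T\Delta u\le-\big(\rho(t)-C|\Delta u|\big)|\Delta u|^2+C|t'-t|\,|\Delta u|. \tag{10}$$

Divide by $(t'-t)^2$ and let $t'\to t$ at a point of differentiability. This yields

$$|\dot v^*(t)|\le C/\rho(t)\le C/\alpha\qquad\text{for a.e. }t. \tag{11}$$

The derivative $\nabla_vE$ is an operator $D$ of the following form, acting on $\Delta=(y,w,\eta)$ with $y_0=0$:

$$\begin{aligned}(D\Delta)^1_i&=A_iy_i+B_iw_i-(y_{i+1}-y_i)/h,\\ (D\Delta)^2_i&=A_i^T\eta_i+Q_iy_i+S_iw_i+(\eta_i-\eta_{i-1})/h,\\ (D\Delta)^3_i&=R_iw_i+S_i^Ty_i+B_i^T\eta_i.\end{aligned}$$

Here $Q_i$ and $R_i$ are symmetric. Let $c_*\in(0,1/2]$ be a constant, to be fixed in Lemma 2.1. We call an operator of this form *admissible* if $h\le c_*\alpha^2$ and the matrices $A_i,\dots,R_i$ differ from $A(t),\dots,R(t)$ by at most $c_*\alpha$ for all $t\in I_i$.

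Let $D$ be admissible. Given $w$, let $y^w,\eta^w$ solve $(D\Delta)^1=0$ and $(D\Delta)^2=0$ with $y_0=0$, $\eta_{N-1}=0$. Put $(Kw)_i=S_i^Ty_i^w+B_i^T\eta_i^w$. The discrete Gronwall lemma gives

$$\|y^w\|_\infty+\|\eta^w\|_\infty+\|Kw\|_\infty\le C\|w\|_1. \tag{12}$$

Summation by parts shows that

$$\begin{aligned}\mathcal B(w,\psi)&:=\sum_ih\,\psi_i^T\big(R_iw_i+(Kw)_i\big)\\&=\sum_ih\big[(y^w_i)^TQ_iy_i^\psi+(y_i^w)^TS_i\psi_i+(y_i^\psi)^TS_iw_i+w_i^TR_i\psi_i\big].\end{aligned}$$

Thus $\mathcal B$ is symmetric. We write $\mathcal B(w)=\mathcal B(w,w)$. The first lemma is a quantitative form of [2, Lemma 11].

**Lemma 2.1.** *There is $c_*$, depending only on $T,M,L$, such that $\mathcal B(w)\ge\frac\alpha2\|w\|_2^2$ for every admissible $D$ and every $w\in V^N$.*

*Proof.* Put $\vartheta=c_*\alpha+h$, and let $\dot y=Ay+Bw$, $y(0)=0$. On $I_i$ we have

$$|y(t)|\le C\|w\|_2,\qquad|y(t)-y(t_i)|\le Ch(|w_i|+\|w\|_2).$$

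Hence the values $y(t_i)$ satisfy the recursion for $y^w$ with an error of at most $Ch\vartheta(|w_i|+\|w\|_2)$ in step $i$. Gronwall's lemma gives $\|y-y^w\|_2\le C\vartheta\|w\|_2$. So $\mathcal B(w)$ differs from the left side of (4) by at most $C\vartheta\|w\|_2^2$, with $C$ independent of $c_*$. Since $\vartheta\le2c_*\alpha$, it suffices to take $c_*$ small. ∎

The next lemma contains the logarithmic gain.

**Lemma 2.2.** *For every admissible $D$, every $w\in V^N$ and every $j$,*

$$\frac{|(Kw)_j|}{\rho(t_j)}\le C\kappa\,\alpha^{-3/2}\,\mathcal B(w)^{1/2}.$$

*Proof.* We may assume that $\mathcal B(w)=\alpha$. Put $z=Kw$. Then $\|w\|_2\le\sqrt2$ and $\|z\|_\infty\le C$, and the claim is that $|z_j|/\rho(t_j)\le C\kappa/\alpha$.

This is immediate if $m\ge2$, if $\alpha$ exceeds a constant depending on $T,M,L$, or if $\rho(t_j)\ge\sqrt\alpha$. So let $m=1$, let $\alpha$ be small, and let $\rho(t_j)<\sqrt\alpha$. Now $V=\mathbb R$ and $\rho=R$. It suffices to prove that $|z_j|\le C\kappa$.

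Let $\tau(t)=\big|\int_{t_j}^t\rho^{-1}\big|$. By (11) and the bound $\rho\le C$,

$$|t-t_j|+|v^*(t)-v^*(t_j)|\le C\tau(t),\qquad\rho(t)\le\sqrt\alpha+C\tau(t). \tag{13}$$

One of the intervals $[0,t_j]$ and $[t_j,T]$ has length at least $T/2$. For small $\alpha$ it contains an interval $I$, with endpoint $t_j$, which $\tau$ maps onto $[0,\alpha^{1/4}]$. Changing variables, we get

$$\int_I\frac{dt}{\rho^2}\ge\int_0^{\alpha^{1/4}}\frac{d\tau}{\sqrt\alpha+C\tau}\ge c\ln\frac1\alpha .$$

Let $\mathcal J$ be the set of indices $i$ for which $I_i$ meets $I$. Define $\psi_i=R_i^{-2}$ for $i\in\mathcal J$, and $\psi_i=0$ otherwise. Since $\rho/2\le R_i\le3\rho/2$ on $I_i$,

$$\Gamma:=\|\psi\|_1\ge c\ln(1/\alpha).$$

Next, $z$ is nearly constant on $\mathcal J$. For $i\in\mathcal J$ we have $\tau(t_i)\le\alpha^{1/4}+h/\alpha\le2\alpha^{1/4}$. By (13) and admissibility,

$$|t_i-t_j|+|S_i-S_j|+|B_i-B_j|\le C\alpha^{1/4}.$$

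The recursions and the Cauchy–Schwarz inequality give $|y^w_i-y_j^w|+|\eta_i^w-\eta_j^w|\le C|t_i-t_j|^{1/2}$. Hence $|z_i-z_j|\le C\alpha^{1/8}$ for $i\in\mathcal J$.

Finally, we test against $\psi$. By (12) and $R_i\ge\alpha/2$,

$$\mathcal B(\psi)\le\sum_{i\in\mathcal J}hR_i^{-3}+C\Gamma^2\le2\Gamma/\alpha+C\Gamma^2.$$

The form $\mathcal B$ is positive definite, so $|\mathcal B(w,\psi)|\le(2\Gamma+C\alpha\Gamma^2)^{1/2}$. Also $|\sum h\psi_iR_iw_i|\le\Gamma^{1/2}\|w\|_2$. The difference of these two quantities is $\sum h\psi_iz_i$. Therefore

$$\Gamma|z_j|\le\Big|\sum_ih\psi_iz_i\Big|+C\alpha^{1/8}\Gamma\le C\big(\Gamma^{1/2}+\alpha^{1/8}\Gamma\big).$$

Thus $|z_j|\le C(\Gamma^{-1/2}+\alpha^{1/8})\le C\kappa$. ∎

We now pass from $L^2$ to $L^\infty$ as in [2, 4], but with Lemma 2.2 in hand. Let $\Delta=(y,w,\eta)$ satisfy $y_0=0$, $\eta_{N-1}=0$ and $w\in V^N$. Suppose that for some $\xi=(\xi^1,\xi^2,\xi^3)$ and $\varepsilon\ge0$,

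$$(D\Delta+\xi)^1=0,\qquad(D\Delta+\xi)^2=0,\qquad w_i^T(D\Delta+\xi)^3_i\le\varepsilon^2/\alpha\quad\text{for all }i. \tag{14}$$

By Gronwall's lemma, $\|y-y^w\|_\infty+\|\eta-\eta^w\|_\infty\le C\|\xi\|_2$. Thus

$$w_i^T\big(R_iw_i+(Kw)_i+e_i\big)\le\varepsilon^2/\alpha,\qquad\text{where }|e_i|\le|\xi_i^3|+C\|\xi\|_2. \tag{15}$$

Put $\varepsilon_1=\|\xi\|_2+\varepsilon$. Multiplying (15) by $h$ and summing gives $\mathcal B(w)\le C\varepsilon_1\|w\|_2+T\varepsilon_1^2/\alpha$. By Lemma 2.1 and (12),

$$\|w\|_2+\|y\|_\infty+\|\eta\|_\infty\le C\varepsilon_1/\alpha,\qquad\mathcal B(w)\le C\varepsilon_1^2/\alpha .$$

Since $w_i^TR_iw_i\ge\frac12\rho(t_i)|w_i|^2$, inequality (15) and Lemma 2.2 also give

$$|w_i|\le\frac{2(|(Kw)_i|+|e_i|)}{\rho(t_i)}+\frac{\sqrt2\,\varepsilon}\alpha\le C\Lambda\varepsilon_1+\frac{C\|\xi\|_\infty}{\alpha}.$$

These estimates prove the following theorem.

**Theorem 2.3.** *Let $D$ be admissible. Let $\Delta=(y,w,\eta)$, with $y_0=0$, $\eta_{N-1}=0$ and $w\in V^N$, satisfy (14). Then*

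$$\|\Delta\|_*\le C\alpha^{-1}\|\xi\|_*+C\Lambda\varepsilon .$$

## 3 Proof of Theorem 1.2

By (11) and smoothness, we can fix $c_0\le1/2$ so that $\nabla_vE(p,v)$ is admissible whenever

$$v\in\Omega:=\mathbb B_{2c_0\alpha}(v^{*N}),\qquad|p-\bar p|\le c_0\alpha,\qquad h\le c_0\alpha^2 .$$

Assume from now on that

$$h\le c_1\alpha/\Lambda,\qquad|p-\bar p|\le c_1\alpha/\Lambda,\qquad\|v^0-v^{*N}\|_\infty^2\le c_1\alpha/\Lambda. \tag{16}$$

The constant $c_1\le c_0^2$ will be decreased finitely many times, and the constants $C$ do not depend on it. Since $\alpha/\Lambda\le\alpha^2$, we have $v^0\in\Omega$.

For $v,v'\in\Omega$, consider the Taylor remainder

$$\mathcal R(v,v')=E(p,v')-E(p,v)-\nabla_vE(p,v)(v'-v).$$

Its $i$th components are bounded by $C|v_i'-v_i|^2$. Hence

$$\|\mathcal R(v,v')\|_*\le C\|v'-v\|_\infty\|v'-v\|_*\le C\alpha\Lambda\|v'-v\|_\infty^2. \tag{17}$$

*Consistency.* The direct bound $O(h/\alpha)$ for the residual of $v^{*N}$ is too weak. Following an idea of Falk [6], we compare with cell averages instead. Let $\tilde u_i\in U$ and $\tilde\nu_i$ be the means of $u^*$ and $\nu$ over $I_i$. Put $\tilde x_i=x^*(t_i)$ and $\tilde q_i=q^*(t_{i+1})$. Then $\tilde q_{N-1}=0$ and $\|\tilde v-v^{*N}\|_\infty\le Ch/\alpha$.

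Let $F$ be any of $g,\nabla_xH,\nabla_uH$ at $\bar p$. Expand $F(v^*(t))$ about $\tilde v_i$ and average over $I_i$. The term linear in $u^*(t)-\tilde u_i$ has mean zero. So the average differs from $F(\tilde v_i)$ by at most $Ch+C(h/\alpha)^2\le Ch$. Consequently,

$$\|E(p,\tilde v)+(0,0,\tilde\nu)\|_\infty\le C(h+|p-\bar p|). \tag{18}$$

For $t,t'\in I_i$ and small $c_1$, the right side of (10) is at most $-\frac\alpha2|\Delta u|^2+Ch|\Delta u|\le Ch^2/\alpha$. By (3), for every $u\in U$,

$$\begin{aligned}\tilde\nu_i^T(u-\tilde u_i)&\le\frac1h\int_{I_i}\nu(t)^T(u^*(t)-\tilde u_i)\,dt\\&=\frac1{2h^2}\int_{I_i}\int_{I_i}(\nu(t')-\nu(t))^T(u^*(t')-u^*(t))\,dt\,dt'\le\frac{Ch^2}\alpha .\end{aligned} \tag{19}$$

*Existence.* We use the Newton iteration of Josephy [9]:

$$E_k(v^{k+1})+\mathcal N(v^{k+1})\ni0,\quad q^{k+1}_{N-1}=0,\qquad E_k(v):=E(p,v^k)+\nabla_vE(p,v^k)(v-v^k). \tag{20}$$

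Let $v^k\in\Omega$ and $D=\nabla_vE(p,v^k)$. Eliminating the state and the costate turns (20) into an affine variational inequality on $U^N$. It is strongly monotone by Lemma 2.1, so $v^{k+1}$ exists and is unique.

Take $\Delta=v^{k+1}-\tilde v$ and $\xi=E_k(\tilde v)+(0,0,\tilde\nu)$. Then $D\Delta+\xi=(0,0,\tilde\nu-\nu')$ with $\nu_i'\in N_U(u_i^{k+1})$. By (19), condition (14) holds with $\varepsilon=Ch$. Theorem 2.3, (17) and (18) give

$$\|v^{k+1}-\tilde v\|_*\le C\Lambda(h+|p-\bar p|)+C\alpha^{-1}\|v^k-\tilde v\|_\infty\|v^k-\tilde v\|_* .$$

Put $\delta=h+|p-\bar p|+\|v^0-v^{*N}\|_\infty^2$. Then $\Lambda\delta\le3c_1\alpha$ and $\|v^0-\tilde v\|_\infty^2\le C\delta$. Using (9) for $k=0$, we find a constant $C'$ such that

$$\|v^1-\tilde v\|_*\le C'\Lambda\delta,\qquad\|v^{k+1}-\tilde v\|_*\le C'\Lambda\delta+C'\alpha^{-1}\|v^k-\tilde v\|_*^2 .$$

For small $c_1$, induction now gives

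$$\|v^k-\tilde v\|_*\le2C'\Lambda\delta\quad\text{and}\quad v^k\in\Omega\qquad\text{for all }k\ge1. \tag{21}$$

For $k\ge1$, take next $\Delta=v^{k+1}-v^k$ and $\xi=\mathcal R(v^{k-1},v^k)$. Then $D\Delta+\xi=E_k(v^{k+1})-E_{k-1}(v^k)$. By monotonicity of $N_U$, (14) holds with $\varepsilon=0$. Therefore

$$\|v^{k+1}-v^k\|_*\le C\alpha^{-1}\|v^k-v^{k-1}\|_*^2 .$$

Since $\|v^2-v^1\|_*\le12C'c_1\alpha$, the sequence converges if $c_1$ is small. Its limit $v^N(p)\in\Omega$ solves (7), because $N_U$ has closed graph.

*Uniqueness and stability.* Let $v,v'\in\Omega$ solve (7) for parameters $p,p'$ as in (16). The mean of $\nabla_vE(p,\cdot)$ over the segment from $v'$ to $v$ is admissible. With this operator, (14) holds for $\Delta=v-v'$, $\xi=E(p,v')-E(p',v')$ and $\varepsilon=0$. By Theorem 2.3 and (9),

$$\|v-v'\|_\infty\le C_1\Lambda|p-p'|.$$

In particular, $v^N(p)$ is the only solution in $\Omega$. Taking $v^0=v^{*N}$ in (21) and enlarging $C_1$, we get

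$$\|v^N(p)-v^{*N}\|_\infty\le C_1\Lambda(h+|p-\bar p|).$$

Put $\bar v^N=v^N(\bar p)$ and require $C_1c_1\le c_0$. Then $\mathbb B_{c_0\alpha}(\bar v^N)$ lies in $\Omega$ and contains $v^N(p)$.

*Optimality.* Regard $J_N$ as a function of $u$ alone. At $v^N(p)$ its gradient is $hE^3$, so its first variation is nonnegative in all feasible directions. Its Hessian is the form $\mathcal B$, which is positive definite on $V^N$. Hence $v^N(p)$ gives a strict local minimizer. ∎

## 4 Proof of Theorem 1.3

It suffices to treat $m=1$ and $m=2$. For larger $m$, add to the cost half the sum of squares of the remaining controls. In this section $\alpha$ is small, and $c,C$ are absolute constants.

*The problems.* For $m=1$, write $u=\omega$ and set

$$f(s,u)=(\alpha^2+s)\,\omega-\frac{\omega^3}3,\qquad\omega^*(t)=-\sqrt{\alpha^2+t},\qquad r(t)=2\sqrt{\alpha^2+t}.$$

For $m=2$, write $u=(\omega,\theta)$ and set

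$$f(s,u)=\frac{(2\alpha+\theta)\,\omega^2}2+\frac{\theta^4}4+\frac{\alpha\theta^2}2-s\theta,\qquad\omega^*=0,\qquad r(t)=2\alpha+\theta^*(t),$$

where $\theta^*(t)\in[0,1]$ is the real root of $\theta^3+\alpha\theta=t$.

In both cases $\nabla_uf(t,u^*(t))=0$. The Hessian $\nabla_{uu}f(t,u^*(t))$ equals $r$ or $\operatorname{diag}(r,\alpha+3\theta^{*2})$, respectively. The function $r$ is increasing, $r(0)=2\alpha$ and $r\le3$.

Let $\chi(t)=\kappa+t$. The property on which both examples rest is

$$c\le\int_0^1\frac{\chi^2}{r^2}\,dt\le C. \tag{22}$$

The lower bound is clear. For $m=1$ the integral is at most $\frac12\kappa^2\ln(1+\alpha^{-2})+\frac14$. For $m=2$, the substitution $t=\theta^3+\alpha\theta$ bounds it by

$$4\int_0^1\frac{\alpha+3\theta^2}{(2\alpha+\theta)^2}\,d\theta\le14 .$$

Define $\gamma$ and $\beta$ by

$$\frac1\gamma=\int_0^1\frac{\chi^2}{r-\alpha}\,dt,\qquad\beta=1-\gamma\int_0^1\frac{\chi^2}r\,dt=\gamma\alpha\int_0^1\frac{\chi^2}{r(r-\alpha)}\,dt .$$

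Since $r/2\le r-\alpha\le r\le3$, (22) gives $c\le\gamma\le C$ and $c\alpha\le\beta\le C\alpha$. Finally, put

$$G(s,u)=\chi(s)\,\omega+\mu+8(1-3s^2),\qquad\mu=-\int_0^1\chi\omega^*dt\in[0,3].$$

The function $G^*(t)=G(t,u^*(t))$ has mean zero. Our problem has the state $x=(s,\zeta,y)$ and the data

$$\varphi=f(s,u)-(p-\zeta^2+\gamma y)\,G(s,u),\qquad\dot s=1,\quad\dot\zeta=0,\quad\dot y=G(s,u). \tag{23}$$

The state $\zeta$ vanishes on feasible trajectories and matters only in Section 5.

*The three conditions.* The coefficients in (23) and the pair $(x^*,u^*)$ are bounded independently of $\alpha$. So smoothness holds with fixed $M$ and $L$.

Since $y^*(1)=0$, the costate of $y$ is $\gamma y^*$. Thus $\nabla_uH(0,x^*(t),u,q^*(t))=\nabla_uf(t,u)$, and (3) holds. The function $f(t,\cdot)$ is strictly convex within distance $c\alpha$ of $u^*(t)$, and $u^*$ is continuous. This gives isolatedness.

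For a control variation $w$ with first component $w^{(1)}$, the left side of (4) equals

$$\int_0^1w^T\nabla_{uu}f\,w\,dt-\gamma\Big(\int_0^1\chi w^{(1)}dt\Big)^2 .$$

By the Cauchy–Schwarz inequality, the subtracted term is at most $\int(r-\alpha)|w^{(1)}|^2dt$. This proves (4). For $p=0$ we have $J=\int f\,dt-\frac\gamma2y(1)^2$. By Taylor's formula, this exceeds its value at $u^*$ by at least $(\frac\alpha2-C\|u-u^*\|_\infty)\|u-u^*\|_2^2$ when $\|u-u^*\|_\infty\le1$. So $u^*$ is a strict local minimizer.

*The discrete optimality system.* Let $h\le c\alpha^2$ with $c$ small. A subscript $i$ on $r,\chi,G^*,\omega^*,\theta^*$ denotes the value at $t_i$. Put

$$\hat r_i=r_i+\gamma h\chi_i^2,\qquad\pi_i=\frac{\gamma h\chi_i^2}{\hat r_i},\qquad\beta_N=1-\sum_i\pi_i,\qquad\varepsilon_N=\gamma\sum_ihG_i^*-\gamma h\sum_i\pi_iG_i^* .$$

The functions $\chi^2/r$ and $\chi^2/r^2$ are products of monotone functions. Their total variations are at most $C/\alpha$ and $C/\alpha^2$. Comparing Riemann sums with integrals gives first $\sum h\chi_i^2/r_i^2\le C$, and then $|\beta_N-\beta|\le Ch/\alpha$. Hence

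$$c\alpha\le\beta_N\le C\alpha,\qquad\hat r_0\le3\alpha,\qquad\sum_{i\ge1}\pi_i\ge\frac12,\qquad\sum_i\frac{\pi_i}{r_i}\le C. \tag{24}$$

The function $\chi\omega^*+\mu$ is nonincreasing with mean zero, so its left Riemann sum is nonnegative. Also $\sum8h(1-3t_i^2)=12h-4h^2$. As $G^*$ is monotone and bounded, we obtain $12h-4h^2\le\sum hG_i^*\le Ch$. Since $G^*\le11$ and $\sum\pi_i<1$,

$$ch\le\varepsilon_N\le Ch. \tag{25}$$

Consider a solution of (7). Then $s_i=t_i$ and $\zeta_i=0$. The costates of $s$ and $\zeta$ are given by backward recursions and enter no other equation. The costate of $y$ at index $i$ is $-\gamma(y_N-y_{i+1})$. With $Y=\gamma y_N$, the equation for $\omega_i$ becomes

$$\partial_\omega f(t_i,u_i)=\chi_i\big(p+Y-\gamma hG(t_i,u_i)\big).$$

Let $w_i=\omega_i-\omega_i^*$ and, for $m=2$, let $d_i=\theta_i^*-\theta_i$. The last equation can be written as

$$\hat r_iw_i=\chi_iz_i+\delta_i,\qquad z_i=p_i+Y-\gamma hG_i^*,\qquad\delta_i=\begin{cases}w_i^2,&m=1,\\ d_iw_i,&m=2.\end{cases} \tag{26}$$

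Here $p_i=p$; the index is kept for use in Section 5. For $m=2$, the equation for $\theta_i$ is

$$d_i\big(\alpha+\theta_i^2+\theta_i\theta_i^*+\theta_i^{*2}\big)=w_i^2/2. \tag{27}$$

Substituting (26) into $Y=\gamma\sum h(G_i^*+\chi_iw_i)$, we arrive at

$$\beta_NY=\varepsilon_N+\sum_i\pi_i\big(p_i+\delta_i/\chi_i\big). \tag{28}$$

*Proof of (i) for $m=1$.* A local minimizer satisfies (7), and here $\delta_i\ge0$. By (24), (25) and (28), $Y\ge c(h+p)/\alpha$. For small $\alpha$ it follows that $z_0\ge Y-Ch\ge c(h+p)/\alpha$. Equation (26) at $i=0$ reads

$$w_0(\hat r_0-w_0)=\kappa z_0>0 .$$

Hence $\kappa z_0/\hat r_0\le w_0\le\hat r_0\le3\alpha$, which gives (8).

*Proof of (i) for $m=2$.* With $G_i=G(t_i,u_i)$, the discrete cost is

$$J_N=\sum_ihf(t_i,u_i)-p\sum_ihG_i-\gamma\sum_{j<i}h^2G_iG_j .$$

As a function of a single $u_i$, it equals $hf(t_i,u_i)$ plus an affine function. So at a local minimizer $\nabla_{uu}f(t_i,u_i)$ is positive semidefinite, whence

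$$w_i^2\le(r_i-d_i)(\alpha+3\theta_i^2). \tag{29}$$

The bracket in (27) is at least $(\alpha+3\theta_i^2)/4$. Thus (27) and (29) give $0\le d_i\le2(r_i-d_i)$, that is, $0\le d_i\le2r_i/3$. By (26),

$$|w_i|\le3\chi_i|z_i|/r_i. \tag{30}$$

At $i=0$ we have $|\theta_0|=d_0\le4\alpha/3$, and (29) gives $|w_0|\le2\alpha$. This proves the right inequality in (8).

Next, $|z_0|\le3\alpha|w_0|\le6\alpha^2$ by (26). So $|z_i|\le|z_0|+Ch\le C\alpha^2$ for all $i$. Then (30) gives $|w_i|\le C\alpha$, and (27) gives $d_i\le w_i^2/(2\alpha)\le C\alpha$. Using (30) again, together with (24), we obtain

$$\Big|\sum_i\pi_i\delta_i/\chi_i\Big|\le C\alpha(|z_0|+h).$$

Now insert $Y=z_0-p+\gamma hG_0^*$ into (28). This yields $p+\varepsilon_N\le C\alpha(|z_0|+h)$. By (25), $|z_0|\ge c(h+p)/\alpha$ for small $\alpha$. Since $|w_0|\ge|z_0|/(3\alpha)$, the left inequality in (8) follows.

*Proof of (ii).* By (i), for $p=0$ there is no local minimizer when

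$$\frac1{c_2\alpha^2}\le N<\frac{c_2\Lambda}{3\alpha}.$$

For small $\alpha$ this range contains an integer larger than $c_2\Lambda/(4\alpha)$, which gives the bound on $\bar N$.

For large $N$, (8) with $p=0$ gives $\bar c\ge c_2\Lambda$. With $p=b$ it gives $c_2\Lambda b\le3\alpha$ and $c_2\Lambda b\le\lambda b+\bar ch$. Letting $N\to\infty$, we get $\lambda\ge c_2\Lambda$.

To bound $a$, we construct a second solution. Fix $\alpha$ and let $N\to\infty$; the $O(h)$ terms below may depend on $\alpha$. Prescribe $z_i=\gamma h(G_0^*-G_i^*)$. For $i\ge1$, the implicit function theorem gives solutions $u_i=u^*(t_i)+O(h)$ of the control equations in (26) and (27), uniformly in $i$. At $i=0$, where $z_0=0$, take the nonzero solution

$$w_0=\hat r_0\quad(m=1),\qquad\qquad d_0=\hat r_0,\quad w_0^2=2\hat r_0(\alpha+\hat r_0^2)\quad(m=2).$$

The state generated by this control has $Y=O(h)$. Put $p_N=\gamma hG_0^*-Y$. Then the prescribed $z_i$ agree with (26) for $p=p_N$, so we obtain $\hat v^N\in\mathcal S^N(p_N)$ with $p_N\to0$.

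The state and costate of $\hat v^N$ are within $O(h)$ of those of $v^{*N}$. Hence $\|\hat v^N-\bar v^N\|_\infty$ tends to $2\alpha$ if $m=1$, and to $\alpha\sqrt{8+16\alpha}\le3\alpha$ if $m=2$. If $a>3\alpha$, then for large $N$ the point $\hat v^N$ is the value of the localization at $p_N$. This forces $\|\hat v^N-\bar v^N\|_\infty\le\lambda|p_N|\to0$, a contradiction. ∎

## 5 Consequences for the Newton/SQP method

Section 3 shows that under (16) the iteration (20) is uniquely defined and converges to $v^N(p)$. Apply Theorem 2.3 with $D=\nabla_vE(p,v^k)$, $\Delta=v^{k+1}-v^N(p)$, $\xi=-\mathcal R(v^k,v^N(p))$ and $\varepsilon=0$. By (17),

$$\|v^{k+1}-v^N(p)\|_\infty\le\Theta\,\|v^k-v^N(p)\|_\infty^2 \tag{31}$$

with $\Theta=C\Lambda$. The iterates stay in $\Omega$. Unlike [4, Theorem 4.2], we do not require them to stay within twice the starting radius.

We now show that both the radius in (16) and the order of $\Theta$ are best possible. Consider problem (23) with $p=0$, small $\alpha$ and $h\le c_2\alpha^2$. Let $v^0$ agree with $v^{*N}$, except that $\zeta_1=\dots=\zeta_N=\sigma\ge0$. Thus $\|v^0-v^{*N}\|_\infty=\sigma$.

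*The first step.* All iterates have $s_i=t_i$. With $s$ fixed, the equations for $y$ and its costate are linear, so every iterate after $v^0$ satisfies them exactly. The first step resets $\zeta$ to zero, and the linearization of $\zeta^2$ at $\sigma$ takes the value $-\sigma^2$ there.

Hence $v^1$ is determined uniquely by (26) and (28) with $\delta_i=0$, $p_0=0$, and $p_i=\sigma^2$ for $i\ge1$. For $m=2$ it has $\theta_i=\theta_i^*$. By (24) and (25),

$$c\,\frac{\sigma^2+h}\alpha\le z_i\le C\,\frac{\sigma^2+h}\alpha,\qquad w_i=\frac{\chi_iz_i}{\hat r_i},\qquad w_0\ge c\Lambda\sigma^2. \tag{32}$$

Fix $\sigma>0$ and let $N\to\infty$ in (31) with $k=0$. The last inequality in (32) then forces $\Theta\ge c\Lambda$.

*The second step.* Mark the unknowns of this step with primes. Linearize the control equations at $v^1$ and, for $m=2$, eliminate $\theta_i'$. The result is

$$(\hat r_i-\tau_i)\,w_i'+\frac{\tau_iw_i}2=\chi_i(Y'-\gamma hG_i^*),\qquad\tau_i=\begin{cases}2w_i,&m=1,\\ w_i^2/(\alpha+3\theta_i^{*2}),&m=2.\end{cases}$$

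As long as $\tau_i<\hat r_i$ for all $i$, put $\pi_i'=\gamma h\chi_i^2/(\hat r_i-\tau_i)\ge\pi_i$. Then $\pi_i'\tau_iw_i/\chi_i=(\pi_i'-\pi_i)z_i$. Substitution into $Y'=\gamma\sum h(G_i^*+\chi_iw_i')$ gives

$$\Big(1-\sum_i\pi_i'\Big)Y'=\gamma\sum_ihG_i^*-\gamma h\sum_i\pi_i'G_i^*-\frac12\sum_i(\pi_i'-\pi_i)z_i. \tag{33}$$

Suppose that $\sum\pi_i'=1$. Then the left side of (33) vanishes and $\sum(\pi_i'-\pi_i)=\beta_N$. By (24) and (32), the right side is at most $Ch-c\sigma^2$. So there is a constant $C''$ such that the second step has no solution whenever $\sum\pi_i'=1$ and $\sigma^2>C''h$.

It remains to find such a $\sigma$. For fixed $\alpha$ and $\sigma^2\le C''h$, (32) shows that $\max_i\tau_i\to0$ as $N\to\infty$. Since $\sum\pi_i\le1-c\alpha$, for large $N$ we have $\tau_i<\hat r_i$ and $\sum\pi_i'<1$ throughout this range of $\sigma$.

On the other hand, $w_0\ge2\alpha$ implies $\tau_0\ge4\alpha>\hat r_0$. By (32), there is therefore a first value $\sigma_1$ at which some $\tau_i$ equals $\hat r_i$, and $C''h<\sigma_1^2\le C\alpha/\Lambda$. As $\sigma\uparrow\sigma_1$, the sum $\sum\pi_i'$ tends to infinity. By continuity, it equals one for some $\sigma$ with $C''h<\sigma^2<\sigma_1^2$.

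We have proved the following theorem.

**Theorem 5.1.** *(i) Suppose that the three conditions and (16) hold. Then every subproblem (20) has a unique solution, and the iterates converge to $v^N(p)$. They satisfy (31) with $\Theta=C\Lambda$, where $C$ depends only on $T,M,L$.*

*(ii) Consider the problems of Theorem 1.3 with $p=0$ and $\alpha$ sufficiently small. For all sufficiently large $N$, depending on $\alpha$, there is a starting point with*

$$\|v^0-v^{*N}\|_\infty^2\le C\alpha/\Lambda$$

*for which the first subproblem has a unique solution and the second has none. Moreover, if (31) holds for all large $N$ and all starting points in a ball about $v^{*N}$ of radius independent of $N$, then $\Theta\ge c\Lambda$. Here $c$ and $C$ are independent of $\alpha$ and $N$.*

Thus the worst-case convergence radius is of order $\alpha^{3/2}$ for $m\ge2$, and of order $\alpha^{3/2}(\ln(1/\alpha))^{1/4}$ for $m=1$.
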